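\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\BR}{\operatorname{BR}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Bounded Manipulation in Smooth Stackelberg Games:\\
Three Minimax Rates and an Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a leader who learns a follower's private type from noisy observations of his actions over $T$ rounds. The follower knows her policy and nearly minimizes his own total cost, subject to a privately known budget $B\le C$ on his expected cumulative squared deviation from the myopic best response. For one scalar quadratic game, G\"u\c{c}l\"u, Bose and Ba\c{s}ar found a minimax regret of order $\log T+C$ for $C\le T$. We treat smooth Stackelberg games with vector actions and types and nondegenerate interior optima, and allow both players to randomize. An explicit index $\Theta$ of the stage game separates two regimes, with the earlier game on the boundary. Let $1\ll C\ll T$, and suppose that the leader's optimal actions identify the type and that the follower is not indifferent to them at first order. If $\Theta>0$, the minimax regret is asymptotic to
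\[
\Bigl(\tfrac{3(5-\sqrt5)}{16}\,\Theta\Bigr)^{2/3}T^{1/3}C^{2/3},
\]
and this order is attainable without knowing $C$. If $\Theta<0$ and the optimal action depends on the type, the minimax regret has order $\log T$, even for a small linear budget. A third rate, $\sqrt{TC}$, holds in identifiable games where, under a constant-rank condition, an optimal action conceals a profitable change of type. In both of the first two regimes, an adversary with the same budget forces regret of order $\sqrt{TC}$.
\end{abstract}

\section{Introduction}

In a Stackelberg game, a leader announces a price, a tax or an incentive rule, and a follower reacts to it. The best announcement depends on the follower's preferences, which the leader often has to infer from his reactions. When he reacts myopically, this is a statistical problem. In parametric pricing, for instance, the regret over $T$ rounds has order $\log T$ if the optimal prices are informative, and can have order $\sqrt T$ otherwise; see \citet{broder2012} and \citet{keskin2014}. A follower who plans ahead can instead behave like another type, and a fully patient one can force linear regret, as in \citet{amin2013}. \citet{ananthakrishnan2024} prove a related impossibility result for equilibria between learning algorithms. Positive results therefore restrict the follower, most often by making him discount the future, as in \citet{haghtalab2022}.

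Our starting point is the work of \citet{guclu2026}, who keep the follower patient and bound by $C$ the expected energy of his deviations from myopic play. In a scalar quadratic game, they prove that the minimax regret has order $\max\{\log T,\min\{C,T\}\}$. They also exhibit a biased learning rule whose regret falls when the budget grows, and they ask for minimax bounds in more general interactions with randomized policies. Their game has a special feature. The incentive rule is tuned, in the manner of \citet{basar1984}, to induce the leader's ideal pair of actions, so a small deviation by the follower affects her only at second order. Their upper bound of order $\log T+C$ then holds for every follower within the budget, rational or not.

In most games the follower's deviation matters at first order. A buyer who withholds demand in order to obtain lower prices reduces the seller's revenue at once. An adversary with budget $C$ can then inflict regret of order $\sqrt{TC}$, whatever the leader does. Guarantees of this square-root form are obtained by \citet{lin2024} for agents known only to have small regret. The corruption model of \citet{lykouris2018} and the upper bounds of \citet{feng2020} for budgeted strategic arms likewise hold however the budget is spent. A rational follower, however, spends his budget where it pays him, and the leader's policy decides where that is. \emph{How much is the follower's self-interest worth to the leader?}

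We answer this question through a conflict index $\Theta$, computed from a linear program in the derivatives of the stage game. The follower's actual budget is private and at most $C$, and he optimizes up to an additive tolerance $\eta$. For smooth games with nondegenerate interior optima and $1\ll C\ll T$, we prove the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Stage game & Minimax regret & Tolerance $\eta$\\
\midrule
regular, $\Theta<0$, nonconstant optimum & $\asymp\log T$ & $O(\log T)$\\
regular, $\Theta>0$ & $\sim\kappa\,\Theta^{2/3}T^{1/3}C^{2/3}$ & $o(T^{1/3}C^{2/3})$\\
identifiable, with a hidden type & $\asymp\sqrt{TC}$ & $O(\sqrt{TC})$\\
\bottomrule
\end{tabular}
\end{center}
Here $\kappa=(3(5-\sqrt5)/16)^{2/3}\approx0.645$. Roughly, a game is regular if the leader's optimal actions identify the type and matter to the follower at first order. A hidden type is one whose optimal action conceals a profitable change of type. Section~\ref{sec:model} gives the definitions. The game of \citet{guclu2026} has index zero, and, for types bounded away from zero, an arbitrarily small change in the slope of its incentive rule moves it into the first or the second row.

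Our arguments use several earlier ideas. The lower bounds begin with the imitation argument of \citet{guclu2026}. We iterate it along a chain of types and budgets, as in the envelope calculation of information rents in \citet{myerson1981}. A budget makes the type partially verifiable in the sense of \citet{green1986}. Agents who privately know both their type and their ability to manipulate are studied in static models by \citet{frankel2019,frankel2022} and \citet{ball2025}. Our optimal policy pays the follower to spend his budget on a harmless oscillation. This recalls the costly signals of \citet{spence1973}, and the finding of \citet{maggi1995} that a principal may induce falsification to reduce rents. To our knowledge, the index, the three-way characterization and the exact constant are new.

\paragraph*{Paper Organization and Our Contributions:}
Section~\ref{sec:model} introduces the stage game and the index, and Section~\ref{sec:dynamic} the repeated interaction. In Section~\ref{sec:performance}, we (i) prove a lower bound for a positive index, (ii) match it in regular games, including its constant, (iii) attain its order without knowledge of the budget, and (iv) find the rate for hidden types. Section~\ref{sec:benefit} treats a negative index, where manipulation helps the leader. Section~\ref{sec:conclusion} lists the cases left open. The appendices contain the proofs.

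\section{The Interaction Model}\label{sec:model}

The leader chooses $x\in\cX$, and the follower then chooses $v\in\R^n$. Their costs are $c_L(x,v;\zeta)$ and $c_F(x,v;\zeta)$, where $\zeta\in\cZ$ is the follower's private type. The sets $\cX$ and $\cZ$ are compact convex subsets of Euclidean spaces, with nonempty interiors. Estimates of the type will lie in a compact convex set $\cZ_+$ whose interior contains $\cZ$. The following holds throughout.

\begin{assumption}\label{ass:smooth}
The costs are $C^3$ on a neighborhood of $\cX\times\R^n\times\cZ_+$, and their Hessians in $v$ are bounded on that set. On $\cX\times\cZ_+$, the function $c_F(x,\cdot;\zeta)$ has a unique minimizer $b(x,\zeta)$, and $b$ is $C^3$ on a neighborhood. For each $\zeta\in\cZ_+$, the function $L(x,\zeta):=c_L(x,b(x,\zeta);\zeta)$ has a unique minimizer $x^\star(\zeta)$ over $\cX$. This minimizer is interior, and $H(\zeta):=\frac12\nabla_x^2L(x^\star(\zeta),\zeta)$ is positive definite.
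\end{assumption}

We call $b$ the myopic best response and set $F(x,\zeta):=c_F(x,b(x,\zeta);\zeta)$. The implicit function theorem shows that $x^\star$ is $C^2$. At $x=x^\star(\zeta)$ and $v=b(x,\zeta)$, define
\begin{equation}\label{eq:derivatives}
A:=\partial_\zeta b,\qquad
\ell:=\nabla_vc_L,\qquad
g:=-\nabla_xF,\qquad
h:=(\partial_\zeta x^\star)^\top g,\qquad
\gamma:=g^\top H^{-1}g .
\end{equation}
These are Lipschitz functions of $\zeta$. A small deviation $m$ by the follower costs the leader about $\ell^\top m$. Being treated as type $\zeta+\Delta$ is worth about $h^\top\Delta$ to the follower. Giving him a small gain $u$ by moving $x$ costs the leader about $u^2/\gamma$ at best.

\emph{In which direction will the follower manipulate?}
A learning rule implicitly pays the follower some price $p\in\R^n$ per unit of deviation. The deviation $A\Delta$ looks like a change of type by $\Delta$, so an accurate rule must have $A^\top p=h$. The follower pushes along $p$, which harms the leader in proportion to $\ell^\top p$. This suggests the \emph{conflict index}
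\begin{equation}\label{eq:index}
\theta(\zeta):=\inf\bigl\{\ell^\top p:\ A^\top p=h\bigr\}\in[-\infty,+\infty].
\end{equation}

We call the game \emph{regular} if $g\ne0$ on $\cZ_+$ and, for some $\alpha>0$,
\begin{equation}\label{eq:separation}
|b(x,\zeta)-b(x,\zeta')|\ge\alpha|\zeta-\zeta'|
\qquad\text{for all }x\in x^\star(\cZ_+)\text{ and }\zeta,\zeta'\in\cZ_+ .
\end{equation}
In a regular game $A$ is injective, so $\theta<+\infty$, and we define
\[
\Theta:=\sup_{\zeta\in\cZ}\frac{\theta(\zeta)}{\sqrt{\gamma(\zeta)}}.
\]
Appendix~\ref{app:policy} shows that this supremum is attained in $[-\infty,\infty)$.

An interior type $\zeta_0\in\cZ$ is \emph{hidden} if $\theta(\zeta_0)=+\infty$ and $\partial_\zeta b(x^\star(\zeta_0),\cdot)$ has constant rank near $\zeta_0$. The rank condition always holds when $b$ is affine in $\zeta$. The game is \emph{identifiable} if there are finitely many actions $x^i\in\cX$ and $\alpha>0$ such that $\sum_i|b(x^i,\zeta)-b(x^i,\zeta')|^2\ge\alpha^2|\zeta-\zeta'|^2$ on $\cZ$.

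\emph{Quadratic incentive design.}
\citet{guclu2026} consider the costs $(\zeta-u-v)^2+2u^2+\beta_0v^2$ and $(\zeta-u-v)^2+v^2$, with $\beta_0>0$. Let the leader use the rule $u=(\tau-1)v+x$, where $\tau>0$ is fixed and she chooses $x$ from a large interval. Applying the rule to a noisy observation of $v$ only adds constants to the expected costs. With $Q_\tau:=1+\beta_0\tau^2+2(1+\tau)^2$ and $\chi_\tau:=(1+2\tau+\beta_0\tau^2-2\tau^3)/Q_\tau$, we find
\[
b=\frac{\tau(\zeta-x)}{1+\tau^2},\qquad
x^\star=\chi_\tau\zeta,\qquad
g=\frac{4(1+\tau)\zeta}{Q_\tau},\qquad
\ell=\frac{4(\beta_0\tau-1)(1+\tau^2)\zeta}{Q_\tau}.
\]
If $0\notin\cZ_+$, the game is regular and $\Theta$ has the sign of $(\beta_0\tau-1)\chi_\tau$. Their paper takes $\tau=1/\beta_0$ and assumes $\chi_\tau\ne0$ there. Hence the index vanishes, and changes sign, at their rule.

\emph{Pricing.}
A seller with cost $-xv$ faces a buyer with cost $xv-\zeta v+v^2/2$, where types are positive and $\cX$ is a large interval. Here $b=\zeta-x$, $x^\star=\zeta/2$, $\theta=\zeta^2/8$ and $\gamma=\zeta^2/4$. The game is regular, with $\Theta=\frac14\max\cZ>0$. If the slope of demand is also private, the buyer's cost is $xv-(\zeta_1v-v^2/2)/\zeta_2$ and $b=\zeta_1-\zeta_2x$. Then $A=(1,-x^\star)$, while $h^\top$ is a nonzero multiple of $(1,-2x^\star)$. This game is identifiable, and every interior type is hidden.

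\section{Dynamic Interaction with a Private Manipulation Budget}\label{sec:dynamic}

The game is played for $T$ rounds. In round $t$ the leader announces $x_t$, the follower picks $v_t$, and both observe
\[
Y_t=v_t+\sigma\varepsilon_t,\qquad \varepsilon_t\stackrel{\mathrm{i.i.d.}}{\sim}\mathcal N(0,I_n),\quad\sigma>0 .
\]
The leader commits in advance to a policy $\pi$ that selects $x_t$ from $(x_s,Y_s)_{s<t}$. Knowing $\pi$, the follower chooses a policy $\mu$ that selects $v_t$ from $x_t$ and $(x_s,v_s,Y_s)_{s<t}$. Each may use a private random seed.

For type $\zeta$, the manipulation is $m_t:=v_t-b(x_t,\zeta)$. Its energy and its mean are
\[
\cE:=\E\sum_{t=1}^T|m_t|^2,\qquad M:=\E\sum_{t=1}^Tm_t .
\]
We measure both players against full-information Stackelberg play. The leader's \emph{regret} and the follower's \emph{rent} are
\[
R_T:=\E\sum_{t=1}^Tc_L(x_t,v_t;\zeta)-TL(x^\star(\zeta),\zeta),
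\qquad
\Gamma:=TF(x^\star(\zeta),\zeta)-\E\sum_{t=1}^Tc_F(x_t,v_t;\zeta).
\]
A follower with budget $B$ may use any policy with $\cE\le B$. For $\eta>0$, let $\BR^\eta(\zeta,\pi,B)$ be the nonempty set of such policies whose rent is within $\eta$ of the supremum. The leader does not observe $B$. Given an upper bound $C$, put
\[
\overline R_T(\pi,C):=\sup_{\substack{\zeta\in\cZ\\0\le B\le C}}\ \sup_{\mu\in\BR^\eta(\zeta,\pi,B)}R_T,
\qquad
\underline R_T(\pi,C):=\sup_{\substack{\zeta\in\cZ\\0\le B\le C}}\ \inf_{\mu\in\BR^\eta(\zeta,\pi,B)}R_T .
\]
The minimax regret is $\inf_\pi\overline R_T(\pi,C)$. We prove upper bounds for $\overline R_T$ and lower bounds for $\underline R_T$, so the results do not depend on which approximate best response is played.

In asymptotic statements, $T\to\infty$ and $C$, $\eta$ and $\pi$ may depend on $T$. The letters $k,K$ denote positive constants that may change from line to line. They depend only on the game, on $\sigma$, and on parameters held fixed as $T$ grows. Define
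\[
D_\zeta(x):=L(x,\zeta)-L(x^\star(\zeta),\zeta),\qquad
G_\zeta(x):=F(x^\star(\zeta),\zeta)-F(x,\zeta),\qquad
\cD:=\E\sum_{t=1}^TD_\zeta(x_t).
\]
The next lemma splits the regret into the distortion $\cD$ and the direct harm $\ell^\top M$, and shows that rent requires distortion.

\begin{lemma}\label{lem:expansion}
For all $\zeta\in\cZ$ and all policies with $\cE<\infty$,
\begin{gather}
|R_T-\cD-\ell^\top M|\le K\bigl(\sqrt{\cD\cE}+\cE\bigr),\label{eq:regret}\\
0\le\E\sum_tG_\zeta(x_t)-\Gamma\le K\cE,\label{eq:rent}\\
|\Gamma|\le\sqrt{\gamma T\cD}+K(\cD+\cE).\label{eq:rentcost}
\end{gather}
If $\cE\le T$, then also
\begin{equation}\label{eq:crude}
\cD\le2R_T+K\sqrt{T\cE}.
\end{equation}
\end{lemma}

If $\ell(\zeta)\ne0$, an adversary can play $m_t=\sqrt{C/T}\,\ell/|\ell|$. By \eqref{eq:regret}, this gives $R_T\ge|\ell|\sqrt{TC}-KC$ against every policy. Such a type exists in every regular game with $\Theta\ne0$. Any better rate must therefore use the follower's rationality.

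\section{Characterization of Leader Performance}\label{sec:performance}

We begin with a lower bound for games with a positive index, and then construct a policy that matches it. Recall that $\kappa=(3(5-\sqrt5)/16)^{2/3}$.

\begin{theorem}\label{thm:lower}
Suppose that $0<\theta(\bar\zeta)<\infty$ for some $\bar\zeta\in\cZ$. If $0<C=o(T)$ and $\eta=o(T^{1/3}C^{2/3})$, then
\[
\inf_\pi\underline R_T(\pi,C)\ge(\kappa-o(1))
\left(\frac{\theta(\bar\zeta)}{\sqrt{\gamma(\bar\zeta)}}\right)^{2/3}T^{1/3}C^{2/3}.
\]
\end{theorem}

The exponent has the following explanation. Write $c=C/T$, and suppose the regret per round never exceeds $r$. Then every follower's average manipulation in the harmful direction is at most about $r$. A follower whose type differs by $s$ in a suitable direction can copy him with additional energy of only $O(sr)$ per round, and earns about $\theta s$ more rent per round. The copier's own best response is at least as profitable, and a third follower can copy that in turn. The budget finances a chain of total length about $c/r$. The rent accumulated along the chain costs the leader about $(c/r)^2$, which forces $r\gtrsim c^{2/3}$. A single imitation spans a distance of order $c^{1/2}$, whereas the chain spans $c^{1/3}$. The constant comes from tracking this growth exactly, together with the concavity of rent in the budget.

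We now describe the policy for a regular game. Let $A^+:=(A^\top A)^{-1}A^\top$ and
\[
d:=H^{-1}g/\sqrt\gamma,\qquad \ell^\perp:=(I_n-AA^+)\ell .
\]
The direction $d$ is the cheapest one in which to reward the follower; it satisfies $d^\top Hd=1$ and $g^\top d=\sqrt\gamma$. Let $\epsilon_0>0$ be the small constant specified in Appendix~\ref{app:policy}, and let $[\cdot]$ denote truncation to $[-\epsilon_0,\epsilon_0]$. The policy $\pi(\Lambda,\epsilon,\phi)$ has parameters $\Lambda\ge0$ and $\epsilon\in(0,\frac12]$, and a continuous \emph{bonus function} $\phi:[0,\infty)\to[-\epsilon_0,\epsilon_0]$. For $T\ge8/\epsilon$, let $q$ be the largest integer with $2^{q+1}\le\epsilon T$. Divide the rounds into consecutive epochs $I_1,\dots,I_{q+1}$, with lengths $N_j=2^j$ for $j\le q$ and $N_{q+1}=T-2^{q+1}+2$.
\begin{enumerate}[leftmargin=*]
\item Start from any $x^{(1)}\in x^\star(\cZ)$. In epoch $j\le q$, play $x^{(j)}$ and record the average observation $\bar Y_j$. Choose $z=z^{(j+1)}$ measurably to minimize $|\bar Y_j-b(x^{(j)},z)|$ over $\cZ_+$, and set
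\begin{equation}\label{eq:update}
x^{(j+1)}=x^\star(z)-\Bigl[\Lambda\,\ell^\perp(z)^\top\bigl(\bar Y_j-b(x^{(j)},z)\bigr)\Bigr]\,d(z).
\end{equation}
\item From the first coordinates of the observations in epoch $q$, compute
\[
W:=N_q^{-1/2}\sum_{t\in I_q}(-1)^tY_{t,1}.
\]
\item Throughout the last epoch, play $x^{(q+1)}+\phi(W^2)\,d(z^{(q+1)})$.
\end{enumerate}
The correction in \eqref{eq:update} penalizes harmful deviations that no type explains. It vanishes when $A$ is square. The bonus rewards an oscillation that cancels in $\bar Y_q$ and in $M$. Energy spent on this oscillation is unavailable for biasing the estimate, so the bonus raises the opportunity cost of harmful manipulation.

\begin{theorem}\label{thm:upper}
Let the game be regular, $C\to\infty$, $C=o(T)$ and $\eta=o(T^{1/3}C^{2/3})$. For every $\rho>\kappa\max\{\Theta,0\}^{2/3}$, there are $\Lambda$, $\epsilon$ and a bounded function $\varphi$ such that the bonus $\phi(u)=(C/T)^{1/3}\varphi(u/C)$ gives
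\[
\overline R_T\bigl(\pi(\Lambda,\epsilon,\phi),C\bigr)\le\rho\,T^{1/3}C^{2/3}
\]
for all large $T$. Consequently, if $\Theta>0$, then
\[
\inf_\pi\overline R_T(\pi,C)=(1+o(1))\left(\frac{3(5-\sqrt5)}{16}\,\Theta\right)^{2/3}T^{1/3}C^{2/3}.
\]
\end{theorem}

This bonus is tuned to $C$. The oscillation also tells the leader how large the budget is, and a cube-root bonus attains the optimal order for all budgets at once.

\begin{theorem}\label{thm:adaptive}
Let the game be regular, and let $\pi=\pi(0,\frac12,\phi)$ with $\phi(u)=\epsilon_0\min\{u/T,1\}^{1/3}$. For all $T\ge16$, $\zeta\in\cZ$, $0\le B\le T$, $\eta>0$ and $\mu\in\BR^\eta(\zeta,\pi,B)$,
\[
R_T\le K\bigl(T^{1/3}(1+B)^{2/3}+\eta\bigr).
\]
\end{theorem}

The improvement over $\sqrt{TC}$ disappears when the optimal action conceals a profitable lie.

\begin{theorem}\label{thm:hidden}
Let $1\le C=o(T)$ and $\eta=O(\sqrt{TC})$. If the game has a hidden type, then $\inf_\pi\underline R_T(\pi,C)\ge k\sqrt{TC}$ for all large $T$. If the game is identifiable, then $\inf_\pi\overline R_T(\pi,C)\le K\sqrt{TC}$ for all large $T$.
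\end{theorem}

In the pricing example, the minimax regret is thus of order $T^{1/3}C^{2/3}$ when only the intercept of demand is private, and of order $\sqrt{TC}$ when the slope is private as well.

\section{When Does Manipulation Benefit the Leader?}\label{sec:benefit}

In the example of \citet{guclu2026}, manipulation helps by offsetting the bias of a learning rule, and the regret remains positive. A negative index permits more. The leader can do better than she would against a myopic follower whose type she knew.

\begin{theorem}\label{thm:benefit}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let the game be regular with $\Theta<0$. There are $\Lambda$ and $c_0>0$ such that $\pi=\pi(\Lambda,\frac12,0)$ satisfies
\[
R_T\le K(\log T+\eta)-k\sqrt{TB}
\]
for all $T\ge16$, $\zeta\in\cZ$, $0\le B\le c_0T$, $\eta>0$ and $\mu\in\BR^\eta(\zeta,\pi,B)$.
\item If $x^\star$ is not constant on $\cZ$, then $\underline R_T(\pi,C)\ge k\log T$ for every $\pi$ and every $C\ge0$.
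\item Under the hypotheses of Theorem~\ref{thm:lower}, every sequence of policies satisfies
\[
\sup_{\zeta\in\cZ}\ \inf_{\mu\in\BR^\eta(\zeta,\pi,C)}R_T\ge-o(T^{1/3}C^{2/3}).
\]
\end{enumerate}
\end{theorem}

When (i) and (ii) both apply and $\eta=O(\log T)$, the minimax regret has order $\log T$ uniformly over $0\le C\le c_0T$. The gain in (i) has the largest possible order, since \eqref{eq:crude} gives $R_T\ge-K\sqrt{TB}$ for every policy. Part (iii) is a converse. In a regular game with $\Theta>0$, no such gain can be secured against all types, even if the budget is known exactly.

\section{Conclusion}\label{sec:conclusion}

In regular smooth Stackelberg games with a nonzero index, the sign of the index determines how a private manipulation budget affects the leader. For a positive index we found the leading term of the minimax regret. For a negative index, a simple learning policy turns manipulation into a gain. In identifiable games with a hidden type, a rational follower is as harmful as an adversary, up to a constant factor.

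Several cases remain open. For regular games with $\Theta=0$, we prove only the upper bound $o(T^{1/3}C^{2/3})$, and we expect higher-order terms to decide the rate. Games that are not regular and have no hidden type are not classified. The proof of Theorem~\ref{thm:lower} uses both the privacy of the budget and the follower's ability to randomize, and we do not determine the minimax regret without them.

\begin{thebibliography}{99}

\bibitem[Amin et~al.(2013)]{amin2013}
K.~Amin, A.~Rostamizadeh, and U.~Syed.
Learning prices for repeated auctions with strategic buyers.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Ananthakrishnan et~al.(2024)]{ananthakrishnan2024}
N.~Ananthakrishnan, N.~Haghtalab, C.~Podimata, and K.~Yang.
Is knowledge power? On the (im)possibility of learning from strategic interactions.
arXiv:2408.08272, 2024.

\bibitem[Ball(2025)]{ball2025}
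I.~Ball.
Scoring strategic agents.
\emph{American Economic Journal: Microeconomics}, 17(1), 2025.

\bibitem[Ba\c{s}ar(1984)]{basar1984}
T.~Ba\c{s}ar.
Affine incentive schemes for stochastic systems with dynamic information.
\emph{SIAM Journal on Control and Optimization}, 22(2), 1984.

\bibitem[Broder and Rusmevichientong(2012)]{broder2012}
J.~Broder and P.~Rusmevichientong.
Dynamic pricing under a general parametric choice model.
\emph{Operations Research}, 60(4), 2012.

\bibitem[Feng et~al.(2020)]{feng2020}
Z.~Feng, D.~C. Parkes, and H.~Xu.
The intrinsic robustness of stochastic bandits to strategic manipulation.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Frankel and Kartik(2019)]{frankel2019}
A.~Frankel and N.~Kartik.
Muddled information.
\emph{Journal of Political Economy}, 127(4), 2019.

\bibitem[Frankel and Kartik(2022)]{frankel2022}
A.~Frankel and N.~Kartik.
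Improving information from manipulable data.
\emph{Journal of the European Economic Association}, 20(1), 2022.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1, 1995.

\bibitem[Green and Laffont(1986)]{green1986}
J.~R. Green and J.-J. Laffont.
Partially verifiable information and mechanism design.
\emph{Review of Economic Studies}, 53(3), 1986.

\bibitem[G\"u\c{c}l\"u et~al.(2026)]{guclu2026}
A.~G\"u\c{c}l\"u, S.~Bose, and T.~Ba\c{s}ar.
Learning under bounded manipulation for quadratic incentive design.
arXiv:2611.26736, 2026.

\bibitem[Haghtalab et~al.(2022)]{haghtalab2022}
N.~Haghtalab, T.~Lykouris, S.~Nietert, and A.~Wei.
Learning in Stackelberg games with non-myopic agents.
In \emph{ACM Conference on Economics and Computation}, 2022. arXiv:2208.09407.

\bibitem[Keskin and Zeevi(2014)]{keskin2014}
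N.~B. Keskin and A.~Zeevi.
Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies.
\emph{Operations Research}, 62(5), 2014.

\bibitem[Lin and Chen(2024)]{lin2024}
T.~Lin and Y.~Chen.
Generalized principal-agent problem with a learning agent.
arXiv:2402.09721, 2024.

\bibitem[Lykouris et~al.(2018)]{lykouris2018}
T.~Lykouris, V.~Mirrokni, and R.~Paes~Leme.
Stochastic bandits robust to adversarial corruptions.
In \emph{ACM Symposium on Theory of Computing}, 2018.

\bibitem[Maggi and Rodr\'iguez-Clare(1995)]{maggi1995}
G.~Maggi and A.~Rodr\'iguez-Clare.
Costly distortion of information in agency problems.
\emph{RAND Journal of Economics}, 26(4), 1995.

\bibitem[Myerson(1981)]{myerson1981}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem[Spence(1973)]{spence1973}
M.~Spence.
Job market signaling.
\emph{Quarterly Journal of Economics}, 87(3), 1973.

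\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:expansion}}

Write $e=x-x^\star(\zeta)$ and $v=b(x,\zeta)+m$. Taylor's theorem, compactness and the uniqueness of $x^\star$ give, uniformly on $\cX\times\cZ_+$,
\begin{equation}\label{eq:taylor}
k|e|^2\le D_\zeta(x)\le K|e|^2,\qquad
|D_\zeta(x)-e^\top He|\le K|e|^3,\qquad
|G_\zeta(x)-g^\top e|\le K|e|^2 .
\end{equation}
At $(x,b(x,\zeta))$ we have $\nabla_vc_L=\ell+O(|e|)$ and $\nabla_vc_F=0$. Since the Hessians in $v$ are bounded,
\[
|c_L(x,v;\zeta)-L(x,\zeta)-\ell^\top m|\le K(|e||m|+|m|^2),
\qquad
0\le c_F(x,v;\zeta)-F(x,\zeta)\le K|m|^2 .
\]
Summing over $t$ and applying Cauchy--Schwarz proves \eqref{eq:regret} and \eqref{eq:rent}.

Next, $|g^\top e|\le\sqrt{\gamma\,e^\top He}$, and \eqref{eq:taylor} gives $\sqrt{e^\top He}\le\sqrt{D_\zeta(x)}+K|e|^2$. Thus $|G_\zeta|\le\sqrt{\gamma D_\zeta}+KD_\zeta$. Together with \eqref{eq:rent} and Cauchy--Schwarz, this proves \eqref{eq:rentcost}. Finally, \eqref{eq:crude} follows from \eqref{eq:regret}, because $|M|\le\sqrt{T\cE}$ and $K\sqrt{\cD\cE}\le\cD/2+K^2\cE/2$. \qed

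\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

A follower's policy specifies actions, so any type can use it. Doing so leaves the law of $(x_t,v_t,Y_t)_{t\le T}$ unchanged. We first record the effect on energy and rent.

\begin{lemma}\label{lem:imitation}
Let $\zeta$ and $\zeta'=\zeta-\Delta$ lie in $\cZ$. Suppose that $\mu$ has $\cE\le T$ for type $\zeta$, and let $\cE',\Gamma'$ be its energy and rent for type $\zeta'$. Then
\begin{align}
\cE'&\le\cE+2M^\top A(\zeta)\Delta+K\bigl(|\Delta|\sqrt{\cD\cE}+T|\Delta|^2\bigr),\label{eq:imit-energy}\\
\Gamma'&\ge\Gamma+T\,h(\zeta)^\top\Delta-K\bigl(|\Delta|\sqrt{T\cD}+T|\Delta|^2+\cE'\bigr).\label{eq:imit-rent}
\end{align}
\end{lemma}

\begin{proof}
Let $e_t=x_t-x^\star(\zeta)$. The manipulation of type $\zeta'$ is $m_t+b(x_t,\zeta)-b(x_t,\zeta')$. The added term has norm at most $K|\Delta|$ and equals $A(\zeta)\Delta+O(|\Delta||e_t|+|\Delta|^2)$. Expanding the square and using $\E\sum_t|m_t|\le T$ gives \eqref{eq:imit-energy}. Also,
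\[
G_{\zeta'}(x_t)=G_{\zeta'}(x^\star(\zeta))+\bigl(F(x^\star(\zeta),\zeta')-F(x_t,\zeta')\bigr).
\]
The first term is $h(\zeta)^\top\Delta+O(|\Delta|^2)$, and the second is $G_\zeta(x_t)+O(|\Delta||e_t|)$. Summing and applying \eqref{eq:rent} to both types gives \eqref{eq:imit-rent}.
\end{proof}

\subsection{A chain of types}\label{app:chain}

Put $c=C/T$, $\bar\gamma=\gamma(\bar\zeta)$ and $\bar\Theta=\theta(\bar\zeta)/\sqrt{\bar\gamma}$. Since \eqref{eq:index} is finite at $\bar\zeta$, the vector $\ell$ is orthogonal to $\ker A^\top$ there. Hence there is $y$ with
\[
A(\bar\zeta)y=\ell(\bar\zeta),\qquad h(\bar\zeta)^\top y=\theta(\bar\zeta)>0 .
\]
In particular $\bar\gamma>0$. Choose a step $s=s_T$ with $c+\eta/T=o(s)$ and $s=o(c^{2/3})$. Let
\[
\delta:=s\,c^{-1/3},\qquad J:=\lfloor c^{1/5}/s\rfloor,\qquad\text{so that}\qquad \delta\to0,\quad J\delta\sim c^{-2/15}.
\]
Since $\cZ$ is convex with nonempty interior, for large $T$ it contains a ball of radius $|y|c^{1/5}$ whose center $\zeta_0$ is within $Kc^{1/5}$ of $\bar\zeta$. The types $\zeta_j:=\zeta_0-jsy$, $0\le j\le J$, lie in this ball. We use the normalizations
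\[
\widehat\Gamma:=\frac{\Gamma}{\sqrt{\bar\gamma}\,Tc^{1/3}},\qquad
\widehat\eta:=\frac{\eta}{\sqrt{\bar\gamma}\,Tc^{1/3}}=o(\delta),\qquad
\widehat\cD:=\frac{\cD}{Tc^{2/3}}.
\]

Fix a real number $\rho$ and a leader's policy for each $T$. Call a follower's policy \emph{good for $\zeta_j$} if it has $\cE\le C$ and $R_T\le\rho Tc^{2/3}$ for that type. All $o(1)$ terms below are uniform over $j$ and over good policies.

For a good policy, \eqref{eq:crude} gives $\cD\le KTc^{1/2}$. Since $\gamma(\zeta_j)=\bar\gamma+O(c^{1/5})$, inequality \eqref{eq:rentcost} gives $|\Gamma|\le\sqrt{\bar\gamma T\cD}+KTc^{9/20}$. Therefore
\begin{equation}\label{eq:good-rent}
|\widehat\Gamma|\le\widehat\cD^{1/2}+o(1)\le Kc^{-1/12}.
\end{equation}
Moreover, $|A(\zeta_j)y-\ell(\zeta_j)|\le Kc^{1/5}$, $|M|\le Tc^{1/2}$ and $\sqrt{\cD\cE}\le KTc^{3/4}$. Thus \eqref{eq:regret} yields
\[
M^\top A(\zeta_j)y\le R_T-\cD+KTc^{7/10}\le Tc^{2/3}\bigl(\rho-\widehat\cD+o(1)\bigr).
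\]
Now let type $\zeta_{j+1}$ use this policy. By \eqref{eq:imit-energy} with $\Delta=sy$, and since $sTc^{2/3}=\delta C$,
\begin{equation}\label{eq:step-energy}
\cE'/C\le\cE/C+2\delta\bigl(\rho-\widehat\cD+o(1)\bigr).
\end{equation}
In particular $\cE'\le2C=o(Ts)$. Every error term in \eqref{eq:imit-rent} is then $o(Ts)$, so
\begin{equation}\label{eq:step-rent}
\widehat\Gamma'\ge\widehat\Gamma+\delta\bigl(\bar\Theta-o(1)\bigr).
\end{equation}

\subsection{Growth of the rent along the chain}

For $\beta\ge0$, let $U_j(\beta)$ be the supremum of $\widehat\Gamma$ over the policies of type $\zeta_j$ with $\cE\le\beta C$. Energy, rent and regret are linear when the follower mixes two policies by a private coin. Hence $U_j$ is nondecreasing and concave, and mixtures of good policies are good.

Suppose that $\rho>0$ and that $\underline R_T(\pi,C)<\rho Tc^{2/3}$ along a subsequence, to which we restrict attention. We must show that $\rho\ge\kappa\bar\Theta^{2/3}$. By assumption, every type $\zeta_j$ has a good $\eta$-best response for every budget in $[0,C]$. For budget zero this response is myopic play, which has $\cD=R_T$. Thus \eqref{eq:good-rent} gives
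\begin{equation}\label{eq:honest}
|U_j(0)|\le\sqrt\rho+o(1).
\end{equation}
Fix $\rho<\rho_1<\rho_2$ and $0<\Theta_1<\bar\Theta$, and define $a(V):=2\max\{\rho_2-V^2,0\}$. We claim that for all large $T$, all $j<J$, $\beta\in[0,1]$ and $V\ge-\sqrt{\rho_1}$,
\begin{equation}\label{eq:step}
U_j(\beta)\ge V
\quad\Longrightarrow\quad
U_{j+1}\bigl(\beta+\delta a(V)\bigr)\ge V+\delta\Theta_1 .
\end{equation}

\emph{Case 1: $U_j(0)\le V-\widehat\eta$.}
The good response for budget $\beta C$ has $\widehat\Gamma\ge V-\widehat\eta$. Mixing it with myopic play gives a good policy with $\cE\le\beta C$ and $\widehat\Gamma=V-\widehat\eta$ exactly. By \eqref{eq:good-rent}, this policy has $\widehat\cD\ge\min\{V^2,\rho_2\}-o(1)$. Hence \eqref{eq:step-energy} gives $\cE'/C\le\beta+\delta a(V)$, and \eqref{eq:step-rent} gives $\widehat\Gamma'\ge V+\delta\Theta_1$.

\emph{Case 2: $U_j(0)>V-\widehat\eta$.}
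By \eqref{eq:honest} we have $|V|\le\sqrt{\rho_1}$, so $a(V)\ge2(\rho_2-\rho_1)$. Let type $\zeta_{j+1}$ copy the myopic play of $\zeta_j$. Since $\cE=0$ and $M=0$, inequality \eqref{eq:imit-energy} gives $\cE'\le KTs^2=o(\delta C)$. Again \eqref{eq:step-rent} gives $\widehat\Gamma'\ge V+\delta\Theta_1$. This proves \eqref{eq:step}.

\subsection{Passing to the limit}

Let $\cA$ be the set of $(\beta,V)\in[0,1]\times[-\sqrt{\rho_1},\infty)$ for which there is a finite $t_0$ such that
\[
U_j(\beta)\ge V\quad\text{for all large $T$ and all $j$ with }t_0/\delta\le j\le J .
\]
This set is convex, because each $U_j$ is concave. It contains $(0,-\sqrt{\rho_1})$ by \eqref{eq:honest}. Within its domain, it is preserved by increasing $\beta$ or decreasing $V$. It has two further properties.

First, every point of $\cA$ has $V<\sqrt{\rho_2}$. Indeed, $a$ vanishes on $[\sqrt{\rho_2},\infty)$. From a point with $V\ge\sqrt{\rho_2}$, iterating \eqref{eq:step} would give $U_J(1)\ge\Theta_1(J\delta-t_0-\delta)$, which has order $c^{-2/15}$. But $U_J(1)\le Kc^{-1/12}$ by \eqref{eq:good-rent}, and $2/15>1/12$.

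Second, for $(\beta,V)\in\cA$ and $V'>V$,
\begin{equation}\label{eq:flow}
\beta+\frac1{\Theta_1}\int_V^{V'}a(u)\,du<\beta'\le1
\quad\Longrightarrow\quad(\beta',V')\in\cA .
\end{equation}
To see this, apply \eqref{eq:step} $\lceil(V'-V)/(\delta\Theta_1)\rceil$ times. The budget increments form a Riemann sum for the integral term, so for large $T$ all intermediate budgets are below $\beta'$. The constant $t_0$ grows by at most $(V'-V)/\Theta_1+1$.

Let $V_*:=\sup\{V:(1,V)\in\cA\}$. The two properties give $-\sqrt{\rho_1}<V_*\le\sqrt{\rho_2}$. On $[-\sqrt{\rho_1},V_*)$, define
\[
f(V):=\inf\{\beta:(\beta,V)\in\cA\}\in[0,1].
\]
The function $f$ is convex and nondecreasing, with $f(-\sqrt{\rho_1})=0$. It tends to $1$ as $V\uparrow V_*$, since otherwise \eqref{eq:flow} would produce a point of $\cA$ beyond $V_*$. By \eqref{eq:flow} and $f\le1$, we also have $f(V')-f(V)\le\Theta_1^{-1}\int_V^{V'}a$. So $f$ is Lipschitz, and its right derivative is at most $a/\Theta_1$. This derivative is nondecreasing, so it is also at most $a(V_*)/\Theta_1$. Integrating, and writing $u=V_*/\sqrt{\rho_2}$, we obtain
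\[
\Theta_1\le\int_{-\sqrt{\rho_2}}^{V_*}\min\{a(V),a(V_*)\}\,dV
=2\rho_2^{3/2}\int_{-1}^{u}\min\{1-t^2,1-u^2\}\,dt .
\]
The last integral is at most $\frac23$ for $u\le0$, and equals $\frac23+u-\frac53u^3$ for $u\in[0,1]$. It is largest at $u=1/\sqrt5$, where its value is
\begin{equation}\label{eq:I}
I_*:=\int_{-1}^{1/\sqrt5}\min\bigl\{1-t^2,\tfrac45\bigr\}\,dt=\frac23\Bigl(1+\frac1{\sqrt5}\Bigr)=\frac1{2\kappa^{3/2}}.
\end{equation}
Thus $\rho_2\ge\kappa\Theta_1^{2/3}$. Letting $\rho_2\downarrow\rho$ and $\Theta_1\uparrow\bar\Theta$ completes the proof. \qed

\section{Analysis of the Policy $\pi(\Lambda,\epsilon,\phi)$}\label{app:policy}

Let the game be regular. The singular values of $A$ are at least $\alpha$, and $\gamma$ is bounded away from zero. Hence $A^+$, $\ell^\perp$ and $d$ are Lipschitz on $\cZ_+$. Define
\[
p_\Lambda:=(A^+)^\top h-\Lambda\sqrt\gamma\,\ell^\perp,
\qquad
\Theta_\Lambda:=\max_{\zeta\in\cZ}\frac{\ell^\top p_\Lambda}{\sqrt\gamma}.
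\]
The vector $p_\Lambda$ is feasible in \eqref{eq:index}. If $\ell^\perp=0$, all feasible vectors give the same value. If $\ell^\perp\ne0$, then $\ell^\top p_\Lambda\to-\infty$. So the continuous functions $\ell^\top p_\Lambda/\sqrt\gamma$ decrease to $\theta/\sqrt\gamma$ as $\Lambda\to\infty$. Their superlevel sets are nested and compact. It follows that $\Theta$ is attained and that
\begin{equation}\label{eq:ThetaLambda}
\Theta_\Lambda\downarrow\Theta .
\end{equation}

We choose $\epsilon_0$ so small that the following hold for all $z\in\cZ_+$. For $|u|\le2\epsilon_0$, the point $x^\star(z)+u\,d(z)$ lies in $\cX$ and satisfies the inequality in \eqref{eq:separation} with $\alpha/2$ in place of $\alpha$. This is possible because the mixed derivatives of $b$ are bounded. In addition, using \eqref{eq:taylor},
\begin{equation}\label{eq:eps0}
\tfrac12\sqrt{\gamma(z)}\,u\le G_z\bigl(x^\star(z)+u\,d(z)\bigr)\le2\sqrt{\gamma(z)}\,u
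\qquad\text{for }0\le u\le\epsilon_0 .
\end{equation}
In particular, all actions of the policy lie in $\cX$.

From now on, quantities without an argument are evaluated at the true type $\zeta\in\cZ$. Constants may depend on $\Lambda$ and $\epsilon$; in this appendix they do not depend on $\phi$. Put $e_j:=x^{(j)}-x^\star$ and $\xi_j:=\bar Y_j-b(x^{(j)},\zeta)$. The first lemma shows that the update \eqref{eq:update} pays the price $p_\Lambda$.

\begin{lemma}\label{lem:update}
For $1\le j\le q$,
\[
|z^{(j+1)}-\zeta|+|e_{j+1}|\le K|\xi_j|,
\qquad
|g^\top e_{j+1}-p_\Lambda^\top\xi_j|\le K\bigl(|\xi_j|^2+|e_j|^2\bigr).
\]
\end{lemma}

\begin{proof}
Write $x=x^{(j)}$, $z=z^{(j+1)}$ and $r=\bar Y_j-b(x,z)$. By the choice of $z$, we have $|r|\le|\xi_j|$. Hence $\frac\alpha2|z-\zeta|\le|b(x,z)-b(x,\zeta)|\le2|\xi_j|$, which gives the first bound.

The second bound follows from the first when $|\xi_j|$ exceeds any fixed positive constant. We may therefore assume that $z$ is interior to $\cZ_+$ and that the truncation is inactive. Let $\approx$ denote equality up to $O(|\xi_j|^2+|e_j|^2)$. Taylor's theorem gives $r\approx\xi_j-A(z-\zeta)$. The first-order condition $\partial_\zeta b(x,z)^\top r=0$ gives $A^\top r\approx0$. Thus $z-\zeta\approx A^+\xi_j$ and $\ell^\perp(z)^\top r\approx(\ell^\perp)^\top\xi_j$. Substituting in \eqref{eq:update},
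\[
g^\top e_{j+1}\approx h^\top A^+\xi_j-\Lambda\sqrt\gamma\,(\ell^\perp)^\top\xi_j=p_\Lambda^\top\xi_j .\qedhere
\]
\end{proof}

Let $P_t:=(N_{j+1}/N_j)\,p_\Lambda$ for $t\in I_j$ with $j\le q$, and let $P_t:=0$ on $I_{q+1}$. Since $N_{j+1}/N_j\le4/\epsilon$,
\begin{equation}\label{eq:P}
\sum_tP_t=(T-2)\,p_\Lambda,\qquad \|P\|^2:=\sum_t|P_t|^2\le KT .
\end{equation}
We approximate the rent by
\[
S(\mu):=N_{q+1}\,\E\,G_\zeta\bigl(x^\star+\phi(W^2)d\bigr)+\E\sum_tP_t^\top m_t ,
\]
and put $\cV(B):=\sup\{S(\mu):\cE\le B\}$. The function $\cV$ is finite and nondecreasing on $[0,\infty)$, and it is concave because the follower can mix. For $B>0$, let $\nu$ be its right derivative at $B$. This is the shadow price of the budget, and it controls the direct harm.

\begin{lemma}\label{lem:master}
Let $B\ge0$, and suppose that $T\,\E\,\phi(W^2)^2\le Q$ for every policy with $\cE\le B$. Put $\omega:=\log T+B+\sqrt{(1+B)Q}$. Then every $\mu\in\BR^\eta(\zeta,\pi(\Lambda,\epsilon,\phi),B)$ satisfies
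\begin{gather}
S(\mu)\ge\cV(B)-\eta-K\omega,\label{eq:near}\\
R_T\le T\,\E\bigl(\phi(W^2)^2+K|\phi(W^2)|^3\bigr)+\ell^\top M+K\omega .\label{eq:R-upper}
\end{gather}
If $B>0$ and $\nu>0$, then also
\begin{equation}\label{eq:shadow}
\ell^\top M\le\frac{(T-2)\,\ell^\top p_\Lambda}{2\nu}+|\ell|\sqrt{\frac{T(\eta+K\omega)}{\nu}} .
\end{equation}
\end{lemma}

\begin{proof}
Consider any policy with $\cE\le B$, and abbreviate $\phi=\phi(W^2)$. The vector $\xi_j$ is the average of $m_t+\sigma\varepsilon_t$ over $I_j$. Hence $N_j\E\xi_j=\E\sum_{t\in I_j}m_t$ and $N_j\E|\xi_j|^2\le2\E\sum_{t\in I_j}|m_t|^2+2n\sigma^2$. With Lemma~\ref{lem:update} and Cauchy--Schwarz, this gives
\begin{equation}\label{eq:errors}
\sum_{j=1}^qN_{j+1}\E\bigl(|\xi_j|^2+|e_j|^2\bigr)\le K(\log T+B),
\qquad
T\,\E|\phi||\xi_q|\le K\sqrt{(1+B)Q}.
\end{equation}

The first epoch contributes $O(1)$ to $\sum_tG_\zeta(x_t)$ and to $\sum_tD_\zeta(x_t)$. For $t\in I_{j+1}$ with $1\le j<q$, Lemma~\ref{lem:update} and \eqref{eq:taylor} give
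\[
G_\zeta(x_t)=p_\Lambda^\top\xi_j+O(|\xi_j|^2+|e_j|^2),\qquad D_\zeta(x_t)\le K|\xi_j|^2 .
\]
In the last epoch, $x_t=x^\star+\phi d+e_{q+1}+O(|\phi||\xi_q|)$. Expanding around $x^\star+\phi d$,
\begin{align*}
G_\zeta(x_t)&=G_\zeta(x^\star+\phi d)+p_\Lambda^\top\xi_q+O\bigl(|\phi||\xi_q|+|\xi_q|^2+|e_q|^2\bigr),\\
D_\zeta(x_t)&\le\phi^2+K\bigl(|\phi|^3+|\phi||\xi_q|+|\xi_q|^2\bigr).
\end{align*}
Summing and using \eqref{eq:errors} and \eqref{eq:rent}, we obtain
\[
|\Gamma-S|\le K\omega,\qquad \cD\le T\,\E(\phi^2+K|\phi|^3)+K\omega .
\]
The first estimate holds for all policies with $\cE\le B$, so it implies \eqref{eq:near}. The second gives $\sqrt{\cD B}\le K\sqrt{(Q+\omega)B}\le K\omega$, and then \eqref{eq:regret} gives \eqref{eq:R-upper}.

It remains to prove \eqref{eq:shadow}. The leader's policy is deterministic. So under $\mu$, each $m_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$ and the follower's seed. Whatever he plays, the follower can recover $\varepsilon_s=(Y_s-v_s)/\sigma$. For $\lambda>0$, he therefore has a policy $\mu_\lambda$ whose manipulation is $m_t-\lambda\ell$, with $m_t$ given by the same functions. The leader's action is constant on $I_q$ and $N_q$ is even, so
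\begin{equation}\label{eq:W}
W=w+\sigma N_q^{-1/2}\sum_{t\in I_q}(-1)^t\varepsilon_{t,1},
\qquad w:=N_q^{-1/2}\sum_{t\in I_q}(-1)^tm_{t,1}.
\end{equation}
The constant shift leaves $W$ unchanged. By \eqref{eq:P}, $S(\mu_\lambda)=S(\mu)-\lambda(T-2)\ell^\top p_\Lambda$. The energy of $\mu_\lambda$ is $\cE_\lambda=\cE-2\lambda\ell^\top M+\lambda^2T|\ell|^2$. Concavity of $\cV$, inequality \eqref{eq:near} and $\cE\le B$ give
\[
S(\mu_\lambda)\le\cV(B)+\nu(\cE_\lambda-B)\le S(\mu)+\eta+K\omega+\nu(\cE_\lambda-\cE).
\]
Rearranging,
\[
\ell^\top M\le\frac{(T-2)\ell^\top p_\Lambda}{2\nu}+\frac{\eta+K\omega}{2\nu\lambda}+\frac{\lambda T|\ell|^2}{2}.
\]
Taking the infimum over $\lambda>0$ proves \eqref{eq:shadow}.
\end{proof}

We will use two more facts about \eqref{eq:W}. First, $\E w^2\le\cE$, and $W-w$ has law $\mathcal N(0,\sigma^2)$; it need not be independent of $w$. Second, consider the \emph{oscillating policy} of energy $B$, which has $m_{t,1}=(-1)^t\sqrt{B/N_q}$ on $I_q$ and no other manipulation. It has $w=\sqrt B$ and $\sum_tP_t^\top m_t=0$.

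\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Choice of the bonus}

Choose $\rho_0$ with $\kappa\max\{\Theta,0\}^{2/3}<\rho_0<\rho$, and put $\Theta_0:=2I_*\rho_0^{3/2}$. By \eqref{eq:I}, $\Theta_0>\max\{\Theta,0\}$. By \eqref{eq:ThetaLambda}, we can fix $\Lambda$ and $\epsilon$ with $\Theta_\Lambda\le(1-\epsilon)\Theta_0$. Fix $\iota>0$ with $\rho_0(1+3\iota)<\rho$, and define
\[
a_\iota(t):=\min\bigl\{1-t^2,\tfrac45\bigr\}+\iota(2+t),\qquad -1\le t\le1/\sqrt5 .
\]
This function is continuous, positive and strictly increasing, and its integral exceeds $I_*$. So the equation $\int_{-1}^{\psi(\beta)}a_\iota=I_*\beta$ defines a map $\psi:[0,1]\to[-1,1/\sqrt5]$. Its derivative $\psi'=I_*/a_\iota(\psi)$ is continuous, positive and strictly decreasing.

Set $\varphi:=\sqrt{\rho_0}\,\psi$ on $[0,1]$, and $\varphi(\beta):=\varphi(1)+\varphi'(1)(1-e^{1-\beta})$ for $\beta>1$. Then $\varphi$ is bounded, $C^1$, Lipschitz, increasing and strictly concave on $[0,\infty)$. On $[0,1]$,
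\begin{equation}\label{eq:ode}
\varphi^2+\frac{\Theta_0}{2\varphi'}=\rho_0\bigl(\psi^2+a_\iota(\psi)\bigr)\le\rho_0(1+3\iota)<\rho .
\end{equation}

\subsection{The follower's response}

Let $c=C/T$ and $\phi(u)=c^{1/3}\varphi(u/C)$, so that $|\phi|\le\epsilon_0$ for large $T$. Write $B=\beta C$ with $\beta\in[0,1]$. All $o(1)$ terms below are uniform in $\zeta$, $\beta$ and $\mu$. Lemma~\ref{lem:master} applies with $Q=KTc^{2/3}$, and then $\eta+K\omega=o(Tc^{2/3})$.

For any policy with $\cE\le2C$, we have $\E|W^2-w^2|\le K\sqrt C=o(C)$. By \eqref{eq:P}, we also have $|\E\sum_tP_t^\top m_t|\le KTc^{1/2}=o(Tc^{1/3})$. Since $G_\zeta(x^\star+ud)=\sqrt\gamma\,u+O(u^2)$ and $\varphi$ is Lipschitz,
\begin{equation}\label{eq:S-limit}
S(\mu)=N_{q+1}\sqrt\gamma\,c^{1/3}\bigl(\E\varphi(w^2/C)+o(1)\bigr).
\end{equation}
Jensen's inequality bounds the right-hand side from above, and the oscillating policy attains the bound. Thus
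\begin{equation}\label{eq:V-limit}
\cV(\beta'C)=N_{q+1}\sqrt\gamma\,c^{1/3}\bigl(\varphi(\beta')+o(1)\bigr)
\qquad\text{uniformly for }\beta'\in[0,2].
\end{equation}

Now let $\mu$ be an $\eta$-best response. We first compute the cost of the bonus. Put $X=w^2/C$. Then $\E X\le\beta$, and \eqref{eq:near}, \eqref{eq:S-limit} and \eqref{eq:V-limit} give $\E\varphi(X)\ge\varphi(\beta)-o(1)$. Therefore
\[
\E\bigl(\varphi(\beta)+\varphi'(\beta)(X-\beta)-\varphi(X)\bigr)\le o(1).
\]
The integrand is nonnegative. For each $u>0$, strict concavity bounds it away from zero on $\{|X-\beta|\ge u\}$, uniformly in $\beta\in[0,1]$. Hence $X-\beta\to0$ in probability, and the same holds for $W^2/C-\beta$. Since $\varphi$ is bounded and Lipschitz,
\begin{equation}\label{eq:bonus-cost}
T\,\E\bigl(\phi(W^2)^2+K|\phi(W^2)|^3\bigr)=Tc^{2/3}\bigl(\varphi(\beta)^2+o(1)\bigr).
\end{equation}

Next we bound the direct harm. Let $\beta>0$. For each fixed $u\in(0,1]$, concavity gives $\nu\ge(\cV(B+uC)-\cV(B))/(uC)$. Use \eqref{eq:V-limit} and $N_{q+1}\ge(1-\epsilon)T$, and let $T\to\infty$ and then $u\downarrow0$. Since $\varphi'$ is uniformly continuous on $[0,2]$, this yields
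\[
\nu\ge(1-\epsilon)\sqrt\gamma\,c^{-2/3}\bigl(\varphi'(\beta)-o(1)\bigr).
\]
We have $\varphi'(\beta)\ge\varphi'(1)>0$ and $\ell^\top p_\Lambda\le(1-\epsilon)\sqrt\gamma\,\Theta_0$. So \eqref{eq:shadow} gives
\begin{equation}\label{eq:harm}
\ell^\top M\le Tc^{2/3}\Bigl(\frac{\Theta_0}{2\varphi'(\beta)}+o(1)\Bigr).
\end{equation}
This also holds for $\beta=0$, where $M=0$. Substituting \eqref{eq:bonus-cost} and \eqref{eq:harm} in \eqref{eq:R-upper} and using \eqref{eq:ode} proves the upper bound. If $\Theta>0$, Theorem~\ref{thm:lower} at a type attaining $\Theta$ gives the matching lower bound. \qed

\section{Proof of Theorem~\ref{thm:adaptive}}

Put $r_B:=T^{1/3}(1+B)^{2/3}$. Since $\E W^2\le2\cE+2\sigma^2$, Jensen's inequality allows $Q=Kr_B$ in Lemma~\ref{lem:master}. Then $\omega\le Kr_B$, and \eqref{eq:R-upper} gives
\[
R_T\le Kr_B+\ell^\top M .
\]
This settles the case $B=0$, so assume $B>0$. There are constants $k_1,K_1>0$ such that
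\[
k_1T^{2/3}u^{1/3}\le\cV(u)\le K_1T^{2/3}(1+u)^{1/3}\qquad\text{for }0\le u\le T .
\]
The upper bound follows from \eqref{eq:eps0}, Jensen's inequality, \eqref{eq:P} and $\sqrt{Tu}\le T^{2/3}u^{1/3}$. The lower bound follows from \eqref{eq:eps0}, because the oscillating policy of energy $u$ has $W^2\ge u$ with probability at least $\frac12$.

Fix $K_2\ge2$ with $k_1K_2^{1/3}\ge2K_1$, and let $u=K_2(1+B)$. If $u>T$, then $\ell^\top M\le KT\le Kr_B$. Otherwise, concavity gives
\[
\nu\ge\frac{\cV(u)-\cV(B)}{u}\ge\frac{K_1}{K_2}\Bigl(\frac{T}{1+B}\Bigr)^{2/3},
\]
so $T/\nu\le Kr_B$. Then \eqref{eq:shadow} gives $\ell^\top M\le Kr_B+K\sqrt{r_B(\eta+r_B)}\le K(r_B+\eta)$. \qed

\section{Proof of Theorem~\ref{thm:hidden}}

\subsection{The lower bound}

Let $\zeta_0$ be hidden and $c=C/T$. At $\zeta_0$, the vector $h$ is not in the range of $A^\top$, so there is $y$ with $Ay=0$ and $h^\top y=1$. By the constant rank theorem, there is a curve $\zeta(s)=\zeta_0-sy+O(s^2)$ in $\cZ$ along which $b(x^\star(\zeta_0),\cdot)$ is constant. Hence, for small $s>0$,
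\[
|b(x,\zeta_0)-b(x,\zeta(s))|\le Ks\,|x-x^\star(\zeta_0)| .
\]
So type $\zeta(s)$ can copy the myopic play of $\zeta_0$ with energy $\cE'\le K_1s^2\cD$, where $\cD$ is the distortion under that play.

Suppose that $\underline R_T(\pi,C)<\iota\sqrt{TC}$ along a subsequence, where $\iota\in(0,1)$ is a small constant. The constants below do not depend on $\iota$. Myopic play by $\zeta_0$ has $\cD=R_T\le\iota Tc^{1/2}$. Take $s:=c^{1/4}/\sqrt{K_1\iota}$, so that $s\to0$ and $\cE'\le C$. By \eqref{eq:rentcost}, the rent of $\zeta_0$ is at least $-K\sqrt\iota\,Tc^{1/4}\ge-K\iota Ts$. By \eqref{eq:imit-rent}, the copier's rent is at least $Ts(1-K\iota-o(1))$.

Since $\eta=o(Ts)$, every $\eta$-best response of type $\zeta(s)$ with budget $C$ has rent at least $Ts/2$, provided that $\iota$ is small and $T$ is large. For such a response, \eqref{eq:rentcost} and $\cD\le KT$ give $Ts/2\le K\sqrt{T\cD}+KC$. Thus $\cD\ge kTs^2\ge k\sqrt{TC}/\iota$. By \eqref{eq:crude}, its regret is at least $(k/\iota-K)\sqrt{TC}$. For small $\iota$ this is a contradiction.

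\subsection{The upper bound}

Play each identifying action $x^i$ for $N=\lceil\sqrt{TC}\rceil$ rounds, and let $\bar Y^i$ be the corresponding average observation. Choose $z\in\cZ$ to minimize $\sum_i|\bar Y^i-b(x^i,z)|^2$, and play $x^\star(z)$ thereafter. For every policy with $\cE\le C$,
\[
\E|z-\zeta|^2\le\frac4{\alpha^2}\sum_i\E|\bar Y^i-b(x^i,\zeta)|^2\le\frac{K(1+C)}{N}.
\]
Therefore $\cD\le KN+KT(1+C)/N\le K\sqrt{TC}$, and \eqref{eq:regret} gives $R_T\le K\sqrt{TC}$. \qed

\section{Proof of Theorem~\ref{thm:benefit}}

\emph{Part (i).}
By \eqref{eq:ThetaLambda}, we can fix $\Lambda$ such that $\ell^\top p_\Lambda\le-k$ on $\cZ$. In particular $|p_\Lambda|$ is bounded below, and \eqref{eq:P} gives $k\sqrt T\le\|P\|\le K\sqrt T$. With $\phi=0$, Lemma~\ref{lem:master} applies with $Q=0$ and $\omega=\log T+B$. Cauchy--Schwarz gives $\cV(B)=\|P\|\sqrt B$, so $\nu=\|P\|/(2\sqrt B)$ for $B>0$. By \eqref{eq:shadow} and the arithmetic--geometric mean inequality,
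\[
\ell^\top M\le-2k\sqrt{TB}+K(TB)^{1/4}\sqrt{\eta+\omega}\le-k\sqrt{TB}+K(\eta+\omega).
\]
This is trivially true for $B=0$ as well. Now \eqref{eq:R-upper} gives $R_T\le K(\log T+\eta+B)-k\sqrt{TB}$. For $B\le c_0T$ with $c_0$ small, the term $KB$ is at most half of the negative term.

\emph{Part (ii).}
Take $B=0$, so that $R_T=\cD\ge k\sum_t\E|x_t-x^\star(\zeta)|^2$. Since $x^\star$ is not constant, there are a segment $\zeta(u)$, $|u|\le1$, in $\cZ$ and a unit vector $a$ such that $\psi(u):=a^\top x^\star(\zeta(u))$ has $\psi'\ge k$. The observations before round $t$, together with the leader's seed, have Fisher information $\mathcal I_t(u)\le K(t-1)$ about $u$. Give $u$ the prior density $\cos^2(\pi u/2)$, whose Fisher information $\mathcal I_0$ is finite. The van Trees inequality \citep{gill1995} states that every estimator $\widehat\psi$ based on these data satisfies
\[
\E\bigl(\widehat\psi-\psi(u)\bigr)^2\ge\frac{(\E\psi'(u))^2}{\E\,\mathcal I_t(u)+\mathcal I_0},
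\]
where the expectations include the prior. The right-hand side is at least $k/t$. Taking $\widehat\psi=a^\top x_t$ and summing over $t$ gives the claim.

\emph{Part (iii).}
Otherwise there is $\rho<0$ such that, along a subsequence, every type has an $\eta$-best response for budget $C$ with $R_T\le\rho Tc^{2/3}$. Appendix~\ref{app:chain} allows any real $\rho$, so these responses are good. Since $\rho<0$, inequality \eqref{eq:step-energy} shows that type $\zeta_{j+1}$ can copy the response of $\zeta_j$ within budget $C$. By \eqref{eq:step-rent} and $\widehat\eta=o(\delta)$, we get $U_{j+1}(1)\ge U_j(1)+\delta\bar\Theta/2$ for all $j<J$. Hence $U_J(1)-U_0(1)\ge kc^{-2/15}$. This contradicts the bound $|U_j(1)|\le Kc^{-1/12}$ from \eqref{eq:good-rent}. \qed

\end{document}
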